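# Depth Alone Suffices: Interpolating Networks of Fixed Width Yield Bayes Optimal Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide and deep neural networks can fit noisy labels exactly and still be Bayes optimal, but the proof relies on their equivalence with kernel machines. We show that infinite width is unnecessary. We compute the infinite-depth limit of the Bayesian classifier for nonlinear, fully connected networks of *fixed* width, with all layers learned and any number of training examples. The limit is a singular kernel classifier, and the order of the singularity is determined by the negative moments of the stretching factor of one layer. Consequently, for each data dimension there is a sinusoidal architecture, of width independent of the sample size, for which the majority vote of all interpolating networks is Bayes optimal for every input density and arbitrary label noise. For bounded densities, depth polynomial in the sample size suffices. A single network drawn from the vote is asymptotically no better than a coin flip.

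## 1 Introduction

A basic question about neural networks is whether they can interpolate noisy labels and still attain the smallest possible probability of misclassification. Radhakrishnan, Belkin and Uhler [1] showed that they can when both width and depth are infinite. Their predictor, an average over infinitely many trained networks, tends to zero with depth. Its sign, however, converges to a singular kernel classifier, and for suitable activations this is a variant of the consistent Hilbert rule of [2]. They asked whether interpolating networks of finite width and depth can also be optimal.

Existing results leave open whether the width must grow with the sample size $n$. The consistent interpolating networks of [3] lie in the kernel regime and use an activation that changes with $n$. Networks of fixed width are consistent when the depth is restricted to prevent overfitting [4]. Random interpolating networks generalize when labels come from a narrow teacher [5], and under label noise their overfitting is tempered, with an excess error that need not vanish [6]. Bayesian posteriors at large depth have been computed for linear networks [7], and perturbatively for wide networks with nearly linear activations [8, 9]. To our knowledge, the limiting classifier has not been identified for any fully nonlinear network of fixed width.

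In this work, we identify it. We fix the width $N$, draw Gaussian weights, condition on the training data, and predict by the majority vote of the posterior. We prove the following for every $N$ above a threshold that does not depend on $n$.

1. *Exact limit.* For a class of odd activations including tanh, erf and sine, the infinite-depth classifier is $\operatorname{sign}\sum_i y^{(i)}\psi(\langle x,x^{(i)}\rangle)$, where the kernel blows up like $\|x-x^{(i)}\|^{-\alpha}$.
2. *Optimality.* The classifier is Bayes optimal for all densities if and only if $\alpha$ equals the data dimension $d$. For $d\ge2$, this is achieved by $\phi(t)=\sin(\sigma t)$ with a suitable $\sigma$.
3. *Finite networks.* For these activations and bounded densities, every depth $L\ge n^5$ is enough.

The idea of reading a classifier from the sign of a vanishing predictor comes from [1]. The new difficulty is that at fixed width the outputs do not form a Gaussian process, and the posterior involves correlations of all orders up to $n+1$. We show that all correlations of order above two decay faster than the pair correlation, at one common exponential rate.

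## 2 Infinitely Deep Neural Networks of Fixed Width

As in [1], the data lie on $\mathcal S^d_+$, the part of the unit sphere of $\mathbb R^{d+1}$ in the non-negative orthant. We take $N\ge d+1$ and pad inputs with zeros, so that they lie on $\mathcal S^{N-1}$. The network has no biases and uses RMS normalization [10]:
$$
f^{(L)}(x)=\langle w,\,F_{W_L}\circ\cdots\circ F_{W_1}(x)\rangle,\qquad F_W(h)=\frac{\phi(Wh)}{\|\phi(Wh)\|}.
$$
Under the prior, all entries of $W_\ell\in\mathbb R^{N\times N}$ and $w\in\mathbb R^N$ are independent standard Gaussians.

**Definition 1.** Let $g\sim\mathcal N(0,1)$, $a=\mathbb E[\phi'(g)]^2/\mathbb E[\phi(g)^2]$ and $b=\mathbb E[\phi'(g)^2]/\mathbb E[\phi(g)^2]$. An odd, real analytic function $\phi$ is **$M$-admissible** if
$$
|\phi|,|\phi'|,|\phi''|\le M,\qquad \mathbb E|\phi(g)|^{-1/M}+\mathbb E|\phi'(g)|^{-1/M}\le M,\qquad \tfrac1M\le a\le1-\tfrac1M .
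$$

For every $\sigma>0$, the functions $\tanh(\sigma t)$, $\operatorname{erf}(\sigma t)$ and $\sin(\sigma t)$ are admissible for some $M$.

Fix a measurable odd function $s:\mathbb R\to[-1,1]$ that is positive on $(0,\infty)$. Given examples $(x^{(i)},y^{(i)})$ with labels $\pm1$, the posterior $\pi$ has density proportional to $\prod_{i=1}^n\big(1+y^{(i)}s(f^{(L)}(x^{(i)}))\big)$ with respect to the prior. We study
$$
\mu_n^{(L)}(x)=\mathbb E_\pi\big[s(f^{(L)}(x))\big],\qquad m_n^{(L)}(x)=\operatorname{sign}\mu_n^{(L)}(x).
$$
The prediction is arbitrary in case of a tie or an undefined posterior.

For $s=\operatorname{sign}$, the posterior is the prior conditioned on zero training error, so $m_n^{(L)}$ is the majority vote of the interpolating networks. For $s(t)=\tanh(t/2)$, it is the Gibbs measure of the cross-entropy loss with weight decay, which is the target of Langevin training [11].

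### Fixed-width networks implement singular kernel classifiers.

Let $J$ be the factor by which a random layer stretches a unit tangent vector. For independent $g,\tilde g\sim\mathcal N(0,I_N)$,
$$
J=\frac{\|\phi(g)\wedge(\phi'(g)\odot\tilde g)\|}{\|\phi(g)\|^2},\qquad\text{where } \|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2 .
$$

**Theorem 1.** *Let $\phi$ be $M$-admissible and let $N\ge N_0(M)$. There are $\lambda\in(0,1)$ and an odd function $\psi$ on $(-1,1)$ such that, for every $n$, all labels, and all points $x,x^{(1)},\dots,x^{(n)}\in\mathcal S^{N-1}$ of which no two are equal or antipodal,*
$$
\lim_{L\to\infty}\frac{\mu_n^{(L)}(x)}{\lambda^L}=\sum_{i=1}^n y^{(i)}\psi(\langle x,x^{(i)}\rangle). \tag{1}
$$
*If $\alpha$ is the smallest positive solution of $\mathbb E[J^{-\alpha}]=\lambda$, then for some $c,C>0$,*
$$
\frac{cz}{(1-z)^{\alpha/2}}\le\psi(z)\le\frac{Cz}{(1-z)^{\alpha/2}}\qquad(0\le z<1). \tag{2}
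$$
*The numbers $\lambda$ and $\alpha$ do not depend on $s$. As $N\to\infty$, they converge to $a$ and $\alpha_\infty=-2\log a/\log b$, uniformly over $M$-admissible $\phi$.*

Since $\|x-\tilde x\|^2=2(1-\langle x,\tilde x\rangle)$, the singularity has order $\alpha$. Its limit $\alpha_\infty$ is the order found in [1] for the Neural Tangent Kernel.

### Fixed-width networks can achieve optimality.

Let $m_n(x)$ be the sign of (1), so that $m_n=\lim_L m_n^{(L)}$ wherever (1) is nonzero. A sequence of classifiers trained on i.i.d. examples is *Bayes optimal* if its probability of misclassification converges to the Bayes risk.

**Theorem 2.** *In the setting of Theorem 1, $m_n$ is Bayes optimal for every distribution whose inputs have a density on $\mathcal S^d_+$ if and only if $\alpha=d$.*

**Corollary 1.** *For every $d\ge1$ and every $N\ge N_1(d)$, there is $\sigma>0$ such that the activation*
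$$
\phi(t)=\begin{cases}\sin t+\sigma\sin 5t& \text{if } d=1,\\ \sin(\sigma t)&\text{if } d\ge2\end{cases}
$$
*has $\alpha=d$ at width $N$. Its classifier $m_n$ is therefore Bayes optimal for every input density.*

### Polynomial depth is enough.

**Theorem 3.** *In the setting of Theorem 1, let $\phi$ be a finite linear combination of sines with $\alpha=d$. Suppose that the inputs have a density on $\mathcal S^d_+$ and that $\mathbb E\log(1/\|x^{(1)}-x^{(2)}\|)<\infty$, as holds for every bounded density. Then $m_n^{(L_n)}$ is Bayes optimal for every sequence $L_n\ge n^5$.*

## 3 Outline of Proof Strategy for Theorems 1–3

Let $\Omega_k$ be the set of tuples $\mathbf x=(x_1,\dots,x_k)$ on $\mathcal S^{N-1}$ with $x_i\neq\pm x_j$ for $i\ne j$. Define the prior correlations and the one-layer operator by
$$
\Gamma_L(\mathbf x)=\mathbb E\prod_{i=1}^k s(f^{(L)}(x_i)),\qquad Pu(\mathbf x)=\mathbb E\,u(F_W(x_1),\dots,F_W(x_k)).
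$$
Then $\Gamma_{L+1}=P\Gamma_L$. The function $\Gamma_L$ depends only on the inner products $\langle x_i,x_j\rangle$, and it vanishes for odd $k$ by the symmetry $w\mapsto-w$. For $k=2$ we regard it as a function of $z=\langle x_1,x_2\rangle$. Throughout,
$$
p=2M,\quad \theta=a^{3/2},\quad\gamma=a^{5/4},\quad V(z)=\frac{z^2}{(1-z^2)^p},\quad U(\mathbf x)=1+\sum_{i<j}V(\langle x_i,x_j\rangle).
$$
Two estimates carry the proof. Both assume $N\ge N_0(M)$.

**Proposition 1.** *There are $\gamma<\lambda_1<\lambda<1$ and an odd function $\psi$ with $|\Gamma_L(z)-\lambda^L\psi(z)|\le C\lambda_1^L(1+V(z))$. Moreover $|\psi|\le C(1+V)$, and all assertions of Theorem 1 that follow (1) hold.*

**Proposition 2.** *For every $k\ge3$ there is $C_k$ such that $|\Gamma_L|\le C_k\gamma^LU$ on $\Omega_k$ for all $L$. If $\phi$ is a finite linear combination of sines, one can take $C_k=\exp(Ck^4)$.*

*Proof of Theorem 1.* For $S\subseteq\{1,\dots,n\}$, write $y_S=\prod_{i\in S}y^{(i)}$ and $x_S=(x^{(i)})_{i\in S}$. Expanding the likelihood gives
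$$
\mu_n^{(L)}(x)=\frac1{\mathcal Z_L}\sum_S y_S\,\Gamma_L(x,x_S),\qquad \mathcal Z_L=1+\sum_{S\ne\emptyset}y_S\,\Gamma_L(x_S).
$$
We may take $C_k\ge1$ increasing. With $\varrho=\max(\lambda,\lambda_1/\lambda)<1$, the two propositions give
$$
|\mathcal Z_L-1|+\Big|\frac{\mathcal Z_L\,\mu_n^{(L)}(x)}{\lambda^L}-\sum_i y^{(i)}\psi(\langle x,x^{(i)}\rangle)\Big|\le C2^nC_{n+1}\,\varrho^L\,U(x,x^{(1)},\dots,x^{(n)}). \tag{3}
$$
Letting $L\to\infty$ proves (1). ∎

Proposition 1 follows from a renewal equation and a comparison argument (Supplementary Information B). Proposition 2 is harder, because for $k\gg N$ the hidden representations have no infinite-width approximation. The next lemma reduces the problem to four inputs.

**Lemma 1.** *Let $k\ge4$, and let $\rho_1,\dots,\rho_k$ be probability measures on $\mathcal S^{N-1}$. Then*
$$
\Big|\int\Gamma_L\,d\rho_1\cdots d\rho_k\Big|\le\prod_{i=1}^4\Big(\int\Gamma_L\,d\rho_i^{\otimes4}\Big)^{1/4}.
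$$

*Proof.* Put $\xi_i=\int s(f^{(L)})\,d\rho_i\in[-1,1]$. The left side is $|\mathbb E\,\xi_1\cdots\xi_k|\le\mathbb E|\xi_1\xi_2\xi_3\xi_4|$. Apply Hölder's inequality and note that $\mathbb E\,\xi_i^4=\int\Gamma_L\,d\rho_i^{\otimes4}$. ∎

Four inputs can be handled at a fixed large width (Supplementary Information C). It remains to pass from product measures to individual points. We show that the weights of each new layer move a tuple in at least one new direction. After $k(N-1)$ layers, the law of the tuple is therefore close to a mixture of product measures (Supplementary Information D). Theorems 2 and 3 then follow from (2) and (3) (Supplementary Information E).

## 4 Discussion

We computed the infinite-depth Bayesian classifier of fixed-width networks and characterized when it is optimal.

**Width versus Depth.** The singular kernel classifiers of [1] also arise when $n$ is arbitrarily larger than the width and every layer is learned. Finite width changes the equation for the order of the singularity from $b^{-\alpha/2}=a$ to $\mathbb E[J^{-\alpha}]=\lambda$.

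**Single Networks versus Their Vote.** Take $s=\operatorname{sign}$. Since $\mathcal Z_L\to1$, every labeling of the training set has prior probability tending to $2^{-n}$, as observed at infinite width in [12]. Since $\mu_n^{(L)}(x)\to0$, one random interpolating network has test error tending to $1/2$. The exponentially small bias that remains is enough to recover the Bayes classifier.

**Limitations.** Our theorems concern the posterior and do not cover noiseless gradient descent. They give no efficient algorithm, because the margin of the vote is exponentially small in $L$. Our pointwise error bound is only $O(1/\log n)$, in line with known rates for the Hilbert kernel [13]. The threshold $N_1(d)$ and the frequency $\sigma$ are not given in closed form.

## References

[1] A. Radhakrishnan, M. Belkin, C. Uhler. Wide and deep neural networks achieve optimality for classification. arXiv:2204.14126, 2022.

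[2] L. Devroye, L. Györfi, A. Krzyżak. The Hilbert kernel regression estimate. *J. Multivariate Anal.*, 1998.

[3] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[4] M. Kohler, S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 2021.

[5] G. Buzaglo et al. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. *ICML*, 2024.

[6] I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.

[7] B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 2023.

[8] B. Hanin, A. Zlokapa. Bayesian inference with deep weakly nonlinear networks. arXiv:2405.16630, 2024.

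[9] B. Hanin, T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.

[10] B. Zhang, R. Sennrich. Root mean square layer normalization. *NeurIPS*, 2019.

[11] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[12] C. Mingard, H. Rees, G. Valle-Pérez, A. Louis. Deep neural networks have an inbuilt Occam's razor. arXiv:2304.06670, 2023.

[13] P. Mitra, C. Sire. Parameter-free statistically consistent interpolation: Dimension-independent convergence rates for Hilbert kernel regression. arXiv:2106.03354, 2021.

[14] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

[15] P. Baxendale, D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 1988.

[16] B. Ya. Levin. *Lectures on Entire Functions.* AMS, 1996.

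[17] D. Barzilai, G. Kornowski, O. Shamir. Beyond benign overfitting in Nadaraya-Watson interpolators. arXiv:2502.07480, 2025.

# Supplementary Information

## A Preliminaries on a Single Layer

In Sections A–C, $o(1)$ refers to $N\to\infty$ and is uniform over $M$-admissible activations. We increase $N_0(M)$ finitely many times. The gaps in $a^2<\theta<\gamma<a<1$ are bounded below in terms of $M$.

The normalized dual activation [14] is $\check\phi(z)=\mathbb E[\phi(u)\phi(v)]/\mathbb E[\phi(u)^2]$, where $u,v$ are standard Gaussians with correlation $z$. By Hermite expansion, it is an odd power series whose coefficients are non-negative and sum to one. It satisfies $\check\phi'(0)=a$ and $\check\phi'(1)=b$.

For $z\in[0,1]$, write $r=\sqrt{1-z^2}$ and
$$
A=\phi(g),\quad A'=\phi(zg+r\tilde g),\quad D=\frac{A'-A}{r},\quad Z'=\frac{\langle A,A'\rangle}{\|A\|\|A'\|},\quad J_z=\frac{\|A\wedge D\|}{\|A\|\|A'\|}.
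$$
At $z=1$ we set $D=D^*:=\phi'(g)\odot\tilde g$, so that $J_1=J$. Then $Pu(z)=\mathbb Eu(Z')$ and $\sqrt{1-Z'^2}=rJ_z$. Negative $z$ are covered by oddness. Put $\Lambda(q)=\mathbb EJ^{-q}$.

**Lemma 2.** *For each $q$ and all $N\ge N(q,M)$, the $q$-th moments of $\|D\|/\sqrt N$, $\sqrt N/\|A\|$, $\sqrt N/\|A'\|$ and $1/J_z$ are bounded in terms of $q$ and $M$ only.*

*Proof.* The first bound follows from $|D_i|\le M(|g_i|+|\tilde g_i|)$. If $X_1,\dots,X_m\ge0$ are i.i.d. and $m\ge q/c$, then the AM–GM and Jensen inequalities give
$$
\mathbb E\Big(\frac1m\sum_i X_i\Big)^{-q}\le(\mathbb EX_1^{-q/m})^m\le(\mathbb EX_1^{-c})^{q/c}. \tag{4}
$$
This handles $A$ and $A'$.

Next let $0<\epsilon<1$, and condition on $g_1,g_2,\tilde g_1$. As a function of $\tilde g_2$, the variable $D_2$ has derivative $\phi'(zg_2+r\tilde g_2)$ and second derivative bounded by $M$. Partition $\mathbb R$ into intervals of length $\epsilon/2M$. If the derivative exceeds $\epsilon$ in absolute value somewhere on an interval, then it exceeds $\epsilon/2$ throughout. On such an interval, $D_2$ is within $\epsilon^3$ of a given value only on a set of length at most $4\epsilon^2$. The suprema of the Gaussian density over the intervals sum to at most $C/\epsilon$. Hence
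$$
\mathbb P(|A_1D_2-A_2D_1|\le\epsilon^4)\le\mathbb P(|\phi(g_1)|\le\epsilon)+\mathbb P(|\phi'(g_1)|\le\epsilon)+C\epsilon\le C\epsilon^{1/M}.
$$
Thus this minor has a bounded negative moment. Now $\|A\wedge D\|^2/\binom N2$ is the mean of all squared $2\times2$ minors. It is also the average, over permutations of the coordinates, of means of $\lfloor N/2\rfloor$ independent squared minors. Convexity and (4) bound its negative moments. Finally, $1/J_z\le M^2N/\|A\wedge D\|$. ∎

**Lemma 3.** *There is a positive $\epsilon_N=o(1)$ such that*
$$
PV\le a^2V+\epsilon_N(1+V),\qquad P(1+V)^2\le C(M)(1+V)^2 .
$$
*Moreover, $\Lambda(q)=b^{-q/2}+o(1)$ uniformly for $q\in[0,2p]$, and $b^{-p}\le a^2$.*

*Proof.* Let $j(z)=(1-\check\phi(z)^2)/(1-z^2)$, with $j(1)=b$. Apply Chebyshev's inequality to the normalized inner products of $A,A',D$. This gives $Z'\to\check\phi(z)$ and $J_z^2\to j(z)$ in probability, uniformly in $z$.

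With $u=(1-a)z^2$, we have $\check\phi(z)\le z(a+u)$ and $a+u\le1$. Therefore $\check\phi(z)^2\le z^2(a+u)$, which gives $j(z)\ge1+u$. By Bernoulli's inequality and $p\ge2/a$,
$$
\check\phi(z)^2j(z)^{-p}\le z^2(a+u)^2(1+u)^{-2/a}\le a^2z^2 .
$$
At $z=1$ this says $b^{-p}\le a^2$. Lemma 2 provides uniform integrability, so we obtain the limit of $\Lambda$ and
$$
PV(z)=r^{-2p}\,\mathbb E[Z'^2J_z^{-2p}]\le r^{-2p}(a^2z^2+o(1)).
$$
Since $r^{-2p}$ is comparable to $1+V$, the first inequality follows. The second follows from the bound on $\mathbb EJ_z^{-4p}$. ∎

In particular, tuples stay in $\Omega_k$ almost surely. Summing over pairs, with Minkowski's inequality for the second bound, gives
$$
P^tU\le\theta^tU+\frac{k^2}{1-\theta},\qquad (P^tU^2)^{1/2}\le C^tk^2U. \tag{5}
$$

## B Proof of Proposition 1

**Convergence.** Let $\mathcal C$ be the cone of odd power series with non-negative, summable coefficients. Write $\Phi(g)=\phi(g)/\|\phi(g)\|$. For odd $m$,
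$$
\mathbb EZ'^m=\mathbb E\langle\Phi(g)^{\otimes m},\Phi(zg+r\tilde g)^{\otimes m}\rangle .
$$
By Hermite expansion, this belongs to $\mathcal C$ and has coefficients summing to one. Hence $P\mathcal C\subseteq\mathcal C$. Similarly $\Gamma_0\in\mathcal C$, with $\Gamma_0'(0)=\mathbb E[g_1s(g_1)]^2>0$.

Let $e(z)=z$ and $Qu=Pu-(Pu)'(0)e$. For $u\in\mathcal C$ with $u'(0)=0$, put $\|u\|=\sup_{(0,1)}u/V<\infty$. We claim that
$$
\|Qu\|\le\theta\|u\|,\qquad 0\le(Pu)'(0)\le o(1)\|u\|. \tag{6}
$$
Fix $\delta>0$, depending only on $M$, such that $a^2(1-\delta^2)^{-p}$ is bounded away from $\theta$ from below. For $z\ge\delta$, Lemma 3 gives $Qu\le\|u\|PV\le(a^2+o(1))\|u\|V$. For $z<\delta$, positivity of the coefficients gives $Qu(z)\le(z/\delta)^2Qu(\delta)$. This proves the first claim. For the second, use $(Pu)'(0)\le Pu(z)/z$ at $z=\sqrt{\epsilon_N}$.

Set $\kappa_j=(PQ^{j-1}e)'(0)$. By sign and permutation symmetry of the coordinates,
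$$
\kappa_1=\sum_{i,j}\mathbb E[\Phi_i(g)g_j]^2=\frac{\mathbb E[\langle\Phi(g),g\rangle]^2}{N}=a+o(1).
$$
Since $\|Qe\|\le1$, (6) gives $0\le\kappa_j\le o(1)\theta^{j-2}$ for $j\ge2$. The equation $\sum_j\kappa_j\lambda^{-j}=1$ therefore has a unique root $\lambda\ge\kappa_1$, and $\lambda=a+o(1)\in(\gamma,1)$.

Write $c_L=\Gamma_L'(0)$ and $u_0=\Gamma_0-c_0e$. Induction on $L$ gives
$$
\Gamma_L=Q^Lu_0+\sum_{j=0}^Lc_{L-j}Q^je,\qquad c_L=\beta_L+\sum_{j=1}^L\kappa_jc_{L-j}, \tag{7}
$$
where $\beta_0=c_0>0$ and $\beta_L=(PQ^{L-1}u_0)'(0)\in[0,C\theta^L]$ for $L\ge1$.

The generating functions satisfy $c(\zeta)=\beta(\zeta)/(1-\kappa(\zeta))$, with $\beta$ and $\kappa$ analytic for $|\zeta|<1/\theta$. Because $\kappa_j\ge0$ and $\kappa_1>0$, the only zero of $1-\kappa$ in $|\zeta|\le1/\lambda$ is the simple zero $1/\lambda$. Thus $c_L=c_*\lambda^L+O(\lambda_1^L)$ for some $c_*>0$ and $\lambda_1\in(\gamma,\lambda)$. By (6) and (7), the asserted approximation holds with
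$$
\psi=c_*\sum_{j\ge0}\lambda^{-j}Q^je .
$$
This function satisfies $|\psi|\le C(1+V)$ and $P\psi=\lambda\psi$. On $(0,1)$, the ratio $\psi(z)/z$ is increasing and at least $c_*$.

**Order of the singularity.** The use of powers of the distance as test functions for a two-point motion goes back to [15].

The function $\Lambda$ is continuous and convex on $[0,2p]$, with $\Lambda(0)=1>\lambda>\Lambda(2p)$. Hence $\Lambda-\lambda$ has exactly one zero $\alpha$ in this interval, and it is positive before $\alpha$ and negative after. Lemma 3 gives $\alpha=\alpha_\infty+o(1)$.

Now fix $N$. Taylor's theorem gives $|D_i-D_i^*|\le Cr(1+g_i^2+\tilde g_i^2)$, and
$$
|J_z-J|\le\frac{\|D-D^*\|}{\|A'\|}+\frac{r\|D\|\|D^*\|}{\|A\|\|A'\|}.
$$
By Lemma 2, this is $O(r)$ in $L^2$. Since $|J_z^{-q}-J^{-q}|\le q|J_z-J|(J_z^{-q-1}+J^{-q-1})$, we obtain
$$
P(r^{-q})=(\Lambda(q)+O(r))\,r^{-q}\qquad(0\le q\le2p). \tag{8}
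$$
The event $Z'<1/2$ forces $2r\|D\|/\|A\|>1$, so it has probability $O(r^{4p+2})$. By Cauchy–Schwarz and Lemma 3,
$$
\mathbb E\big[(1+V(Z'))\mathbf 1_{Z'<1/2}\big]\le Cr\qquad(z\ge1/2). \tag{9}
$$

We use the following comparison principle. Suppose that $0\le u\le CV$, that $u=0$ for $|z|<1/2$, and that $\lambda u\le Pu$. Then $u=0$. Indeed, $PV\le\theta V$ for $|z|\ge1/2$, so $\sup u/V\le(\theta/\lambda)\sup u/V$.

Let $\nu=\min(\alpha,1)/2$ and
$$
H_+=r^{-\alpha}-\tfrac12r^{\nu-\alpha},\qquad H_-=(r^{-\alpha}+r^{\nu-\alpha})\mathbf 1_{z\ge1/2}.
$$
Since $\Lambda(\alpha-\nu)>\lambda$ and $\nu<1$, (8) gives $PH_+\le\lambda H_+$ for $r\le r_0$, with some $r_0<1/2$. Choose $C$ so that $u=(|\psi|-CH_+)^+$ vanishes for $r\ge r_0$. As $\lambda|\psi|\le P|\psi|$, we have $\lambda u\le Pu$. Hence $|\psi|\le Cr^{-\alpha}$.

For $z\ge1/2$, (9) and $\psi\ge c_*/2$ give $P\psi^+\le(\lambda+C'r)\psi^+$. After decreasing $r_0$, (8) and (9) give $PH_-\ge(\lambda+C'r)H_-$ on the region $\{z>0,\ r\le r_0\}$. Choose $c>0$ so that $u=(cH_--\psi^+)^+$ vanishes outside this region. Wherever $u>0$,
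$$
\lambda u\le(\lambda+C'r)(cH_--\psi^+)\le P(cH_--\psi^+)\le Pu .
$$
Hence $u=0$, so $\psi\ge cr^{-\alpha}$ for $z\ge1/2$. Together with the bounds on $\psi(z)/z$, this proves (2). ∎

## C Correlations of Four Inputs

**Lemma 4.** *On $\Omega_4$, we have $|\Gamma_L|\le C\theta^LU$.*

*Proof.* Identify a $4\times4$ correlation matrix $Z$ with its six off-diagonal entries, and let $|Z|$ be their maximum absolute value. Fix $\delta\le1/8$, depending only on $M$, such that $(a+3\delta^2)^2+6\delta^2$ is bounded away from $\theta$ from below. Let $B=\{|Z|\le\delta\}$. Matrices in $B$ have eigenvalues at least $5/8$. Also $\check\phi'(\delta)\le a+3\delta^2$ and $\check\phi''(\delta)\le6\delta$.

Consider bounded functions $u(Z)$ that are smooth near $B$ and change sign whenever one input is negated. This class contains $\Gamma_0$ and is preserved by $P$, because $F_W$ is odd and the density of $\mathcal N(0,Z)$ is smooth in $Z$ near $B$. Using the norm $|\cdot|$ on directions, define
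$$
S_1(u)=\sup_B\|\nabla^2u\|,\qquad S_2(u)=\sup_{Z\ne0}\frac{|u|}{U-1},\qquad S=\max(S_1,S_2).
$$
Such a function vanishes on each coordinate axis. For example, negating $x_3$ fixes every point of the $z_{12}$ axis. Thus $u(0)=0$ and $\nabla u(0)=0$, and on $B$,
$$
\|\nabla u\|\le\delta S_1(u),\qquad |u|\le S_1(u)|Z|^2\le S_1(u)(U-1). \tag{10}
$$
In particular $S(\Gamma_0)<\infty$, and it suffices to prove $S(Pu)\le\theta S(u)$.

Let $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_4)$ be independent, and put
$$
G(Z)=\frac1{N\,\mathbb E\phi^2}\sum_i\phi(Z^{1/2}\xi_i)\,\phi(Z^{1/2}\xi_i)^T .
$$
Let $\hat G$ be $G$ rescaled to have unit diagonal. Then $Pu(Z)=\mathbb Eu(\hat G)$, and $\mathbb EG=\check\phi(Z)$ entrywise.

We have $\check\phi(\delta)\le\delta(a+(1-a)\delta^2)<\delta$. So there is a smooth cutoff $\chi(G)\in[0,1]$, depending only on $M$, that equals one on a fixed neighborhood of $\check\phi(B)$ and has compact support inside $\{\min_i G_{ii}>1/2,\ |\hat G|<\delta\}$. For $Z\in B$, split
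$$
Pu=\mathbb E[\chi(G)u(\hat G)]+\mathbb E[(1-\chi(G))u(\hat G)]=\mathrm I+\mathrm{II}.
$$

In $\mathrm I$, we differentiate $G$. The matrix $G$ and its first two derivatives are means of i.i.d. terms bounded by $C(1+\|\xi_i\|^2)$. With probability $1-o(1)$, they are all within $N^{-1/4}$ of their expectations. On this event $\chi=1$ near $G$, and the chain rule and (10) bound the second derivative of the integrand by
$$
\big(\check\phi'(\delta)^2+\delta\check\phi''(\delta)+o(1)\big)S_1(u).
$$
That second derivative also has $L^2$ norm at most $CS_1(u)$, so the complementary event contributes $o(1)S_1(u)$.

In $\mathrm{II}$, we instead differentiate the joint density $p_Z$ of the $N$ Gaussian vectors $Z^{1/2}\xi_i$. The ratio $\nabla^2p_Z/p_Z$ has $L^4$ norm at most $CN^2$. Lemma 3 gives $\|u(\hat G)\|_{L^2}\le CS_2(u)$, and Hoeffding's inequality gives $\mathbb P(\chi\ne1)\le Ce^{-cN}$. By Hölder's inequality, $\|\nabla^2\mathrm{II}\|\le o(1)S_2(u)$.

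Hence $S_1(Pu)\le\theta S(u)$. By (10), $|Pu|\le\theta S(u)(U-1)$ on $B$. Outside $B$ we have $U-1\ge\delta^2$, so Lemma 3 gives $|Pu|\le S_2(u)P(U-1)\le\theta S_2(u)(U-1)$. ∎

For $N>2p+1$, the function $U$ is integrable over $(\mathcal S^{N-1})^4$. Lemmas 1 and 4 therefore show that, if $k\ge4$ and each $\rho_i$ has density at most $R$ with respect to the uniform measure, then
$$
\Big|\int\Gamma_L\,d\rho_1\cdots d\rho_k\Big|\le CR^4\theta^L . \tag{11}
$$

## D Proof of Proposition 2

Fix $N$ and $k\ge4$, and let $T=k(N-1)=\dim\Omega_k$. Constants may now depend on $\phi$, $s$ and $N$, but not on $k$. We write $\sigma_j$ for the $j$-th largest singular value. The *sine case* is the case in which $\phi$ is a finite linear combination of sines.

For $\mathbf x\in\Omega_k$, let $\mathbf D(W)$ and $\mathbf B(W)$ be the derivatives of $(F_W(x_i))_{i\le k}$ with respect to $\mathbf x$ and $W$. Put $A_i=\phi(Wx_i)$ and $S_i=\operatorname{diag}\phi'(Wx_i)$. A tangent vector $(\xi_i)_{i\le k}$ and a matrix $H$ are mapped to the vector with blocks
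$$
\|A_i\|^{-3}\big(\|A_i\|^2I-A_iA_i^T\big)S_i(W\xi_i+Hx_i). \tag{12}
$$

**Lemma 5.** *Let $E$ be a subspace of dimension $t<T$ of the tangent space at $\mathbf x$, and let $\mathbf M(W)=[\mathbf D(W)|_E,\ \mathbf B(W)]$. Then $\sigma_{t+1}(\mathbf M(W))>0$ almost surely. In the sine case, for every $C_0$ there is $C$ such that, if $U(\mathbf x)\le e^{C_0k}$, then*
$$
\mathbb P\big(\sigma_{t+1}(\mathbf M(W))<e^{-Ck^3}\big)\le e^{-C_0k}.
$$

*Proof.* We first construct a matrix $W_*$ whose layer has a singular derivative at exactly one of the $k$ points. Call a quantity *not small* if it is at least $(kU(\mathbf x))^{-C}$.

*Choice of the kernel.* Take a unit tangent vector $\mathbf e\perp E$, and an index $j$ with $\|e_j\|\ge k^{-1/2}$. Choose $v$ uniformly on the unit sphere of $x_j^\perp$, and let $\Pi$ be the projection onto $v^\perp\cong\mathbb R^{N-1}$. For $i\ne j$, the projection of $x_i$ onto $x_j^\perp$ has length at least $cU^{-1/(2p)}$. By a union bound, we can fix $v$ so that none of
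$$
|\langle v,e_j\rangle|,\qquad|\langle v,x_i\rangle|\ \ (i\ne j),\qquad\|\Pi x_i\|\ \ (1\le i\le k)
$$
is small.

*Choice of the matrix.* For $Y\in\mathbb R^{N\times(N-1)}$ and $\xi\in\mathbb R^{N-1}$, let $S=\operatorname{diag}\phi'(Y\xi)$ and
$$
\Theta(Y,\xi)=\det S\cdot\det[SY,\ \phi(Y\xi)].
$$
Let $\xi_0$ be the first basis vector. We check that $\Theta(\cdot,\xi_0)\not\equiv0$. The bounded odd function $\phi$ is not a power, so $t\phi'(t)/\phi(t)$ is not constant. We can thus choose the first column $u$ of $Y$ so that $S$ is invertible and $Su,\phi(u)$ are independent. The remaining columns can then be chosen to complete a basis.

A nonzero real analytic function on Euclidean space has absolute value at most $\epsilon$ on a subset of the unit ball of volume at most $C\epsilon^c$. This is a standard consequence of Weierstrass preparation. Take $Y$ uniform in the Frobenius unit ball. Rotation invariance and the identity $\Theta(\tau Y,\xi_0)=\tau^{N-1}\Theta(Y,\tau\xi_0)$ give
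$$
\mathbb P(|\Theta(Y,\xi)|\le\epsilon)\le C\|\xi\|^{-N^2}\epsilon^c\qquad(0<\|\xi\|\le1).
$$
We can therefore fix $Y$ so that no $|\Theta(Y,\Pi x_i)|$ is small. Put $W_*=Y\Pi$.

*The rank at $W_*$.* The matrices $S_i$ and $[S_iY,A_i]$ are bounded, so their least singular values are not small, and neither is $\|A_i\|$. By (12), block $i$ of $\mathbf D$ is $G_i\Pi|_{x_i^\perp}$, where $G_i:v^\perp\to A_i^\perp$ and its inverse have norm at most $(kU)^C$. The singular values of $\Pi|_{x_i^\perp}$ are $1,\dots,1,|\langle v,x_i\rangle|$.

It follows that $\ker\mathbf D$ is the line spanned by $v$ in block $j$, and that the other singular values of $\mathbf D$ are not small. Every unit vector of $E$ has distance at least $|\langle v,e_j\rangle|$ from this line. Hence the least singular value of $\mathbf D|_E$ is not small.

The range of $\mathbf D$ is a hyperplane whose normal lies in block $j$. Block $j$ of $\mathbf B$ maps onto $A_j^\perp$, and its least singular value is not small. So for some unit $H$, the normal component of $\mathbf BH$ is not small. On $E\oplus\mathbb RH$, the map $\mathbf M(W_*)$ is block triangular with norm at most $(kU)^C$. Therefore $\sigma_{t+1}(\mathbf M(W_*))$ is not small.

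*Random $W$.* Multiply block $i$ of $\mathbf M$ by $\|A_i\|^3$ to obtain a map $\tilde{\mathbf M}(W)$ into $\mathbb R^{kN}$. Let $\Delta(W)$ be the sum of its squared minors of order $t+1$, in fixed orthonormal bases. By (12), $\Delta$ is analytic on $\mathbb R^{N\times N}$. The Cauchy–Binet formula gives
$$
\sigma_{t+1}(\tilde{\mathbf M})^{2t+2}\le\Delta\le2^{kN}\|\tilde{\mathbf M}\|^{2t}\sigma_{t+1}(\tilde{\mathbf M})^2. \tag{13}
$$
Hence $\Delta(W_*)\ge(kU)^{-Ck}>0$, so $\Delta>0$ almost everywhere. This proves the first claim.

In the sine case, $\Delta$ is entire, and $\log|\Delta(W)|\le Ck(\log k+\|W\|)$ for complex $W$. We use Cartan's estimate [16, Lecture 11]: if $h$ is entire, $h(0)=1$ and $0<\eta<1$, then
$$
\log|h(\zeta)|\ge-C\log(2/\eta)\,\log\max_{|\zeta'|\le2eR}|h(\zeta')|
$$
for $|\zeta|\le R$, outside discs whose radii sum to at most $\eta R$.

Apply this to $\Delta/\Delta(W_*)$ along every real line through $W_*$, with $R=C'k$ and $\eta=e^{-C'k}$. The logarithm of the maximum is $O(k^2)$. By polar coordinates, $\Delta\ge e^{-Ck^3}$ on the ball of radius $R$ about $W_*$, except on a set of volume at most $C(N)\eta R^{N^2}$. For large $C'$, this set and the exterior of the ball have total Gaussian measure at most $e^{-C_0k}$. The second claim follows from (13), since $\|\tilde{\mathbf M}\|\le k^C$ on the ball and the $\|A_i\|$ are bounded. ∎

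Let $\Psi_{\mathbf x}(\mathbf W)$ be the tuple obtained from $\mathbf x$ after $T$ layers with weights $\mathbf W=(W_1,\dots,W_T)$. For $K\ge TN^2$, call $\mathbf W$ **$K$-good** if $\|\mathbf W\|<K$ and, on the closed ball of radius $1/K$ about $\mathbf W$, the map $\Psi_{\mathbf x}$ is defined and satisfies
$$
\|\nabla\Psi_{\mathbf x}\|,\ \|\nabla^2\Psi_{\mathbf x}\|,\ U(\Psi_{\mathbf x})<K,\qquad\sigma_T(\nabla\Psi_{\mathbf x})>1/K .
$$
Let $\mathcal K=\{U\le k^2\theta^{-T}/(1-\theta)\}$, which is a compact subset of $\Omega_k$.

**Lemma 6.** *For every $C_0$ there is $K$ such that, for each $\mathbf x\in\mathcal K$, the weights are $K$-good with probability at least $1-e^{-C_0k}$. In the sine case, one can take $K=\exp(Ck^4)$.*

*Proof.* Let $\mathbf J_t$ be the derivative of the tuple after $t$ layers with respect to $(W_1,\dots,W_t)$. Let $s_0=1$ and $s_t=\min(1,\sigma_t(\mathbf J_t))$. Conditionally on the first $t$ layers, apply Lemma 5 with $E$ spanned by the top $t$ left singular vectors of $\mathbf J_t$. We have
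$$
\mathbf J_{t+1}\mathbf J_{t+1}^T=\mathbf D\mathbf J_t\mathbf J_t^T\mathbf D^T+\mathbf B\mathbf B^T\succeq s_t^2\,\mathbf M\mathbf M^T,
$$
so $s_{t+1}\ge s_t\min(1,\sigma_{t+1}(\mathbf M))$. Thus $s_T>0$ almost surely, and almost every $\mathbf W$ is $K$-good for all large $K$.

Being $K$-good is an open condition in $(\mathbf x,\mathbf W)$, and it is monotone in $K$. Its probability is therefore lower semicontinuous in $\mathbf x$ and increases to one. Compactness of $\mathcal K$ gives a uniform $K$.

In the sine case, use Gaussian tails, Markov's inequality with Lemma 2 and (5), and Lemma 5. Outside an event of probability $e^{-C_0k}$, all of the following hold in each of the $T$ layers:
$$
\|W_t\|\le Ck,\qquad\min_i\|A_i\|\ge e^{-Ck},\qquad U\le e^{Ck},\qquad\sigma_{t+1}(\mathbf M)\ge e^{-Ck^3}.
$$
Then $s_T\ge e^{-Ck^4}$. Within distance $e^{-Ck}$ of this trajectory, each layer has first and second derivatives at most $e^{Ck}$. By the chain rule, those of $\Psi_{\mathbf x}$ are at most $e^{Ck^2}$ on a ball of radius $e^{-Ck^2}$. Hence $\mathbf W$ is $\exp(Ck^4)$-good for a larger $C$. ∎

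We now complete the proof. The argument combines Malliavin's integration by parts with an inequality of Doeblin–Fortet type.

*Proof of Proposition 2.* Let $\mathcal S_L=\sup_{\Omega_k}|\Gamma_L|/U\le1$. For $\mathbf x\notin\mathcal K$, (5) gives
$$
|\Gamma_{L+T}(\mathbf x)|\le2\theta^T\mathcal S_LU(\mathbf x). \tag{14}
$$

Now let $\mathbf x\in\mathcal K$, write $\Psi=\Psi_{\mathbf x}$, and let $\omega$ be the law of $\Psi$. Set $\epsilon=e^{-C_0k}$, with $C_0$ chosen below, and take $K$ from Lemma 6. Let $\chi(\mathbf W)=(1-2K\operatorname{dist}(\mathbf W,\mathcal G))^+$, where $\mathcal G$ is the set of good weights. This function is Lipschitz and compactly supported, and the bounds on $\Psi$ hold near its support.

Let $X=(X_1,\dots,X_k)$ be skew-symmetric matrices of norm at most $\tau\le1$, acting separately on the $k$ points. Define the measure $\omega_X$ by $\int u\,d\omega_X=\mathbb E[\chi\,u(e^X\Psi)]$. Using the pseudoinverse, put $Y=(\nabla\Psi)^{+}X\Psi$. On the support of $\chi$, we have $(\nabla\Psi)Y=X\Psi$ and $\|Y\|+\|\nabla Y\|\le\tau K^C$. For smooth $u$, Gaussian integration by parts gives
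$$
\frac d{dt}\mathbb E[\chi\,u(e^{tX}\Psi)]=\mathbb E\big[\chi\langle Y,\nabla_{\mathbf W}\,u(e^{tX}\Psi)\rangle\big]=\mathbb E\big[u(e^{tX}\Psi)\big(\langle\mathbf W,\chi Y\rangle-\operatorname{div}(\chi Y)\big)\big].
$$
Hence $\|\omega_X-\omega_0\|\le\tau K^C$ in total variation norm. Also $\|\omega-\omega_0\|\le\epsilon$.

Take $\tau=\epsilon K^{-C'}$ with $C'$ large. Then $\|\omega_X-\omega\|\le2\epsilon$, and $U(e^X\mathbf y)\le2U(\mathbf y)$ whenever $U(\mathbf y)\le K$. Average $\omega_X$ over independent $X_i$, each uniform in the ball of radius $\tau$, and call the result $\bar\omega$.

Each $e^{X_i}$ has density at most $R=C\tau^{-N^2}$ with respect to Haar measure. Conditioning on $\mathbf W$ shows that $\bar\omega$ is a mixture, of mass at most one, of product measures whose factors have density at most $R$. So (11) applies to $\bar\omega$. By Cauchy–Schwarz and (5),
$$
\int U\,d|\omega-\bar\omega|\le(2\epsilon)^{1/2}\big(5P^TU^2(\mathbf x)\big)^{1/2}\le\theta^TU(\mathbf x),
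$$
provided $C_0$ is large enough. Since $\Gamma_{L+T}(\mathbf x)=\int\Gamma_L\,d\omega$, we get
$$
|\Gamma_{L+T}(\mathbf x)|\le\theta^T\mathcal S_LU(\mathbf x)+CR^4\theta^L .
$$

Together with (14), this gives $\mathcal S_{L+T}\le2\theta^T\mathcal S_L+CR^4\theta^L$. Since $T\ge N\ge N_0(M)$, we may assume $4\theta^T\le\gamma^T$. Then
$$
\frac{\mathcal S_{L+T}}{\gamma^{L+T}}\le\frac12\,\frac{\mathcal S_L}{\gamma^L}+CR^4\gamma^{-T}.
$$
It follows that $\mathcal S_L\le C_k\gamma^L$ with $C_k=\gamma^{-T}(1+2CR^4)$. In the sine case, $C_k\le\exp(Ck^4)$. ∎

## E Proofs of Theorem 2 and Theorem 3

For the pure power kernel, consistency at $\alpha=d$ is due to [2], and other exponents are studied in [17]. We give direct proofs that use only (2).

*Proof of Theorem 2.* Suppose that $\alpha=d$. Let $\rho$ be the input density and let $\eta(x)=\mathbb E[y\mid x]$. Take a Lebesgue point $x$ of both $\rho$ and $\eta\rho$, with $\eta(x)\rho(x)\ne0$. By symmetry, assume $\eta(x)>0$.

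On the annulus $2^{-j-1}<\|\tilde x-x\|\le2^{-j}$, the kernel is comparable to $2^{jd}$. For large $j$, the integral of $\psi\eta\rho$ over this annulus is therefore at least some $c>0$. The integrals of $\psi\rho$ and $\psi^2\rho$ over it are at most $C$ and $C2^{jd}$.

Discard the examples within distance $(n\log n)^{-1/d}$ of $x$. With probability $1-O(1/\log n)$, there are none. The truncated version of the sum (1) has mean at least $cn\log n$ for large $n$, and variance at most $Cn^2\log n$. Chebyshev's inequality gives
$$
\mathbb P\Big(\operatorname{sign}(\eta(x))\sum_iy^{(i)}\psi(\langle x,x^{(i)}\rangle)<1\Big)=O\Big(\frac1{\log n}\Big). \tag{15}
$$
The excess risk is $\int|\eta|\,\mathbb P(m_n\ne\operatorname{sign}\eta)\,\rho$, which tends to zero by dominated convergence.

Suppose that $\alpha<d$. Take uniform inputs, with label $+1$ on a small ball and $-1$ elsewhere. The kernel is integrable. If the ball is small enough, then $\mathbb E[y^{(1)}\psi(\langle x,x^{(1)}\rangle)]<0$ for every $x$ in it. By the law of large numbers, each such point is misclassified with probability tending to one.

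Suppose that $\alpha>d$. Take uniform inputs and independent labels with $\mathbb P(y=1)=3/4$. Fix an interior point $x$ and $0<\epsilon<1$. Consider the event that exactly one example lies within $n^{-1/d}$ of $x$, that it lies within $\epsilon n^{-1/d}$, and that its label is $-1$. The probability of this event is bounded below as $n\to\infty$. That example has weight at least $c\epsilon^{-\alpha}n^{\alpha/d}$, while the total weight of the others has conditional mean at most $Cn^{\alpha/d}$. For small $\epsilon$, Markov's inequality gives $\liminf_n\mathbb P(m_n(x)=-1)>0$. By Fatou's lemma, the excess risk does not vanish. ∎

*Proof of Theorem 3.* Let $x$ be an independent test input. By Markov's inequality and a union bound, all distances among $x,x^{(1)},\dots,x^{(n)}$ exceed $e^{-n^3}$ with probability $1-O(1/n)$. Inner products on $\mathcal S^d_+$ are non-negative, so on this event $U\le e^{Cn^3}$.

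The right side of (3) is then at most $\exp(Cn^4)\varrho^{n^5}$, which tends to zero. For large $n$, it follows that $\mathcal Z_{L_n}>0$, and that $m_n^{(L_n)}(x)=m_n(x)$ whenever the sum (1) has absolute value at least one. The theorem follows from (15) and dominated convergence. ∎

## F Proof of Corollary 1

For $\phi(t)=\sin(\sigma t)$ and $q=\sigma^2$, Gaussian integration gives
$$
a=\frac q{\sinh q},\qquad b=q\coth q,\qquad\alpha_\infty=\frac{2\log(\sinh q/q)}{\log(q\coth q)}.
$$
Thus $\alpha_\infty\to1$ as $\sigma\to0$, and $\alpha_\infty\to\infty$ as $\sigma\to\infty$. For $\phi(t)=\sin t+\sigma\sin5t$, the same integrals give $\alpha_\infty\approx1.19$ at $\sigma=0$ and $\alpha_\infty\approx0.70$ at $\sigma=1$. For every $d$, there is therefore a compact interval $I$ of values of $\sigma$ at whose endpoints $\alpha_\infty-d$ has opposite signs.

One constant $M$ makes all activations with $\sigma\in I$ admissible. For $d=1$, the negative moments follow from the Remez inequality: a trigonometric polynomial of degree at most five, with supremum norm at least $1/2$, has absolute value at most $\epsilon$ on a set of length $O(\epsilon^{1/10})$ per period. By Theorem 1, $\alpha-d$ also has opposite signs at the endpoints of $I$ for all large $N$. It remains to show that $\alpha$ is continuous in $\sigma$ at fixed $N$.

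The value $P^\ell e(z)$ is an expected inner product of unit vectors, so it is continuous in $\sigma$ by dominated convergence. Its power series in $z$ has non-negative coefficients summing to one, so $(P^\ell e)'(0)$ is continuous as well. The recursion (7), started from $e$, expresses each $\kappa_j$ as a polynomial in these derivatives. Together with the bounds $\kappa_j\le C\theta^j$ and $\lambda>\gamma>\theta$, this shows that $\lambda$ is continuous.

For each $q\in[0,2p]$, the moment $\Lambda(q)$ is continuous in $\sigma$, by the uniform integrability from Lemma 2. Since $\Lambda-\lambda$ changes sign strictly at its only zero in $[0,2p]$, that zero $\alpha$ is continuous in $\sigma$. The intermediate value theorem gives an interior point of $I$ at which $\alpha=d$, and Theorem 2 completes the proof. ∎
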